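# Offline Inventory and Pricing without Coverage: Recovering Lost Sales from Dependent Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning of pricing and inventory policies from censored sales when demand depends on its own past. With independent demand, sales do not determine the demand law above the largest stock level in the data. Existing guarantees of vanishing regret therefore require the data to cover the decisions of an optimal policy. We show that temporal dependence can remove this requirement for stock levels. In our model, demand is an unknown increasing function of the previous demand, one function for each price, plus a nonnegative shock with an unknown law. If stockouts at a stock level $\lambda$ eventually end, then sales censored at $\lambda$ identify the model at every reachable demand level, including those above $\lambda$. This needs no parametric form or smoothness. For $s$-times differentiable models, maximum likelihood followed by planning has regret $O\big(N^{-\frac12(1-\alpha/s)^{k+6}}\big)$ from $N$ trajectories, against the best history-dependent policy. Here $k$ is the number of periods demand needs to fall from its maximum to $\lambda$, and $\alpha$ is the order to which the shock distribution function vanishes at zero. A lower bound shows that the best possible exponent is $\frac12-\frac{\alpha(k+O(1))}{2s}$ when $s\ge\alpha k^2$.

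## 1 Introduction

A firm that designs its policy from historical records sees sales rather than demand. This matters most when the historical policy stocked too little, because the firm then needs to evaluate stock levels it has never used. For independent demand this is known to be impossible in general: two demand laws that agree below the historical stock level generate the same data.

Gundem and Qi (2025) introduced the offline pricing and inventory problem in which demand is both censored and dependent. They treat dependence as a second obstacle, since a stockout also hides the state that drives future demand. Their guarantee of vanishing regret assumes that the optimal policy has stockout runs of bounded length, that the data cover the histories it visits, and that lost sales can be imputed consistently. They also caution that the oracle policy, which observes demand, may not be identified.

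We show that dependence also carries information. Demand that was lost today affects the sales recorded when the stockout ends. In a nonparametric autoregressive model, this effect determines the entire hidden part of the demand process.

### 1.1 Motivating Example

Suppose a shelf holds 100 units and demand follows $D_t=D_{t-1}/2+\varepsilon_t$, with $D_0=0$ and nonnegative shocks of unknown law. First-day sales reveal the shock law below 100. Second-day sales reveal the law of $\varepsilon_1/2+\varepsilon_2$ below 100, which involves the laws of the two summands only below 100. The second is known there, so we can solve for the first. This gives the shock law below 200. Third-day sales give it below 400.

Now replace $D_{t-1}/2$ by $g(D_{t-1})$ with $g$ unknown. Neither $g$ nor the shock law is ever observed above 100. A large demand with weak carry-over then resembles a moderate demand with strong carry-over. We separate the two by comparing stockouts that start from different observed demand levels.

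### 1.2 Problem Statement, Main Results and Contributions

The firm has $N$ sales trajectories in which stock may never have exceeded $\lambda$. It seeks a policy that competes with all history-dependent policies, however much they stock. We make three contributions.

(i) *Identification without coverage.* Sales identify the demand dynamics and the value of every policy, including oracle policies (Theorem 1). Identification fails if demand is independent, if stockouts need not end, or if the additive form of the shock is dropped (Proposition 1).

(ii) *Finite-sample regret guarantees.* The model depends on the law of sales in a Hölder continuous way (Theorem 2). This gives a polynomial regret bound (Theorem 3), whose exponent tends to $1/2$ as smoothness grows. The optimal policy may have arbitrarily long stockout runs.

(iii) *The cost of consecutive stockouts.* A lower bound (Theorem 4) shows that each period of stockout needed to return from the top of the demand range costs $\alpha$ derivatives. For $s\ge\alpha k^2$, the two bounds agree up to an additive constant in the number of such periods.

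The results are statistical. The constants can be very large, and we make no claim of computational efficiency.

### 1.3 Literature Review

Bu et al. (2023) show that offline pricing with censored demand is limited by an observable boundary. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) quantify the resulting worst-case regret for the newsvendor. Han et al. (2026) and Qin et al. (2026) obtain sharp multi-period rates under coverage conditions, and Chen et al. (2026) study the regret that persists under partial identification. All of these works assume demand shocks that do not carry over between periods. Bensoussan et al. (2007) study censored Markov demand with a known kernel. The framework of Gundem and Qi (2025) allows covariates and dynamics that we do not cover, but their coverage assumption fails whenever the optimal policy stocks more than the historical one ever did.

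Censored autoregressions have been studied with linear dynamics (Hu 2002; Plevrakis 2021), and nonparametric censored regression with observed regressors (Lewbel and Linton 2002). The closest identification result we know is that a random walk is determined by its trace on a half-line (Chaumont and Doney 2020; Kwaśnicki 2020). There the dynamics are known and linear.

Our proof combines Titchmarsh's (1926) convolution theorem with a transformation model of the kind studied by Horowitz (1996). The alternation between two starting points resembles the iteration of D'Haultfœuille and Février (2015) and Torgovitsky (2015). Recovering a hidden region layer by layer is familiar from inverse scattering (Bruckstein and Kailath 1987). The likelihood bound and the simulation argument are standard (Wong and Shen 1995; Kearns and Singh 2002).

## 2 Problem Formulation

### 2.1 Underlying Decision Process and Preliminaries

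A retailer sells one product at prices from a finite set $\mathcal P$. We call the highest price $\bar p$ the *regular price* and normalize the market size to one. The initial demand $D_0$ is observed and has a known law $\nu$.

In period $t\ge1$ the retailer chooses a price $P_t$ and an order $O_t$. The available stock $Y_t\in[0,1]$ is a known function of past sales and of orders up to period $t$. Demand is
$$D_t=\min\{1,\ g_{P_t}(D_{t-1})+\varepsilon_t\}.\tag{1}$$
The shocks are i.i.d. with distribution function $F$ and are independent of $D_0$ and of the retailer's randomization. The model $M=(F,(g_p)_{p\in\mathcal P})$ is unknown. We write $g=g_{\bar p}$, and $g^j$ for its $j$-th iterate.

**Assumption 1 (Monotone dependence).** $F$ is continuous, vanishes on $(-\infty,0]$ and is strictly increasing on $[0,1]$. Each $g_p:[0,1]\to[0,1]$ is continuous and strictly increasing, and $g\le g_p$.

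The reward $R_t$ is any known function of the actions and demands up to period $t$, with $|R_t|\le R_{\max}$. It may include holding costs, fixed ordering costs and penalties on lost sales. For a discount factor $\gamma\in[0,1)$, the value of a policy is $V_M(\pi)=\mathbb E^\pi_M\sum_{t\ge1}\gamma^{t-1}R_t$.

### 2.2 Observed Process and Offline Data

The retailer observes sales $Z_t=\min\{D_t,Y_t\}$. Let $\Pi$ be the class of all policies based on $D_0$, past actions and past sales, and define
$$\mathbf{Regret}(\pi)=\sup_{\pi'\in\Pi}V_M(\pi')-V_M(\pi).$$
An *oracle policy* may also use past demands. Fix $\lambda\in(0,1)$ and $L\ge1$.

**Assumption 2 (Offline data).** The data are $N$ independent trajectories of length $T$ from an unknown policy $\pi^b\in\Pi$.

(a) Given any history, each price has probability at least $1/L$, and so does the event $\{P_t=\bar p,\ Y_t\ge\lambda\}$.

(b) $\nu$ is supported on $[0,\lambda]$, and $\nu([0,w])\ge w/L$ for $0<w\le\lambda$.

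For example, every season may start at $D_0=0$, with stock exactly $\lambda$ in every period. Discounted periods may always sell out. We write $\mathbb P_M$ for the law of one observed trajectory and TV for total variation distance.

**Definition 1 (Depth).** A model has depth at most $k$ if $g^k(1)\le\lambda$.

The depth is finite if and only if
$$g(d)<d\quad\text{for all }d\in[\lambda,1].\tag{2}$$
Indeed, $g^j(1)$ decreases to a fixed point of $g$, which lies below $\lambda$ under (2). If instead $g(d)\ge d$ for some $d\ge\lambda$, strict monotonicity gives $g^j(1)>\lambda$ for all $j$. Condition (2) says that, at the regular price and stock $\lambda$, stockout runs eventually end.

## 3 Characterizing Demand under Censoring

### 3.1 What the Sales Record Measures

A *probe* is the chain (1) with a fixed start $D_0=x$ and fixed prices $p_1,p_2,\dots$. For a probe, let $G_t$ be the distribution function of $D_t$ and $H_t$ that of $g_{p_t}(D_{t-1})$. Then
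$$G_t(z)=\int F(z-v)\,dH_t(v)\quad(z<1),\qquad H_t(g_{p_t}(v))=G_{t-1}(v).\tag{3}$$

Tildes denote the same objects in a second model $\tilde M$. Let $\eta_n(x)$ be the largest value of $\sup_{z<\lambda}|G_t(z)-\tilde G_t(z)|$ over all $t\le n$ and all probes from $x$ with $p_t=\bar p$. Let $\mu$ be the law of $D_1$ under $M$ when $D_0\sim\nu$ and $P_1=\bar p$.

**Lemma 1.** Under Assumption 2, for a constant $C$ depending only on $L$, $T$ and $|\mathcal P|$,
$$\int\eta_T\,d\nu+\int_{[0,\lambda)}\eta_{T-1}\,d\mu\le C\,\mathrm{TV}(\mathbb P_M,\mathbb P_{\tilde M}).$$

### 3.2 Identification above the Stock Level

**Theorem 1 (Identification).** Let $M$ and $\tilde M$ satisfy Assumption 1, let $M$ have depth at most $k$, and let Assumption 2 hold with $T\ge k+2$. If $\mathbb P_M=\mathbb P_{\tilde M}$, then
$$F=\tilde F\ \text{ on }[0,1-g(0)],\qquad g_p=\tilde g_p\ \text{ on }\operatorname{supp}\nu\cup[g(0),1]\ \text{ for all }p.$$
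Consequently every policy, and every oracle policy, has the same value in both models.

These ranges contain every argument of $F$ and $g_p$ that affects demand. The next result shows the role of each structural condition.

**Proposition 1.** Suppose $Y_t\equiv\lambda$. Each of the following changes leaves the law of the data unchanged.

(a) If every $g_p$ is constant: changing $F$ on $(\lambda,1]$.

(b) If $g(d)\ge d$ for some $d\in[\lambda,1)$: changing the $g_p$ on $(d,1]$, subject to Assumption 1.

(c) If arbitrary Markov kernels are allowed in place of (1): replacing $D_t$ by $\varphi(D_t)$, where $\varphi$ is an increasing bijection of $[0,1]$ that is the identity on $[0,\lambda]$.

### 3.3 Full Algorithm

Suppose $F$ has a density $f$ on $[0,1]$, extended by zero to the left. Let $\omega$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. The transition density with respect to $\omega$ is
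$$q_M(z\mid x,p)=f(z-g_p(x))\quad(z<1),\qquad q_M(1\mid x,p)=1-F(1-g_p(x)).$$
For one trajectory, put $d_0=D_0$, and $d_t=Z_t$ whenever $Z_t<Y_t$. Its likelihood is
$$\mathcal L_M=\int\prod_{t=1}^Tq_M(d_t\mid d_{t-1},P_t)\prod_{t:\,Z_t=Y_t}\mathbb I[d_t\ge Y_t]\,\omega(\mathrm dd_t).\tag{4}$$
This expression does not involve $\pi^b$.

**Algorithm 1.** The inputs are the data and a model class $\mathcal M$.

1. Choose $\widehat M\in\mathcal M$ whose total log-likelihood is within $1$ of the supremum.
2. Return $\widehat\pi\in\Pi$ whose value under $\widehat M$ is within $R_{\max}/N$ of the supremum.

## 4 Theoretical Results

### 4.1 Assumptions and Practical Interpretations

Fix integers $s>\alpha\ge1$ and $k\ge1$, and put $\theta=1-\alpha/s$.

**Assumption 3 (Regularity).** $M$ belongs to the class $\mathcal M$ of models that satisfy Assumption 1 and the following conditions.

(a) $F$ and all $g_p$ are $C^s$ on $[0,1]$, with derivatives of orders $1,\dots,s$ bounded by $L$, and $g_p'\ge1/L$.

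(b) $v^{\alpha-1}/L\le f(v)\le Lv^{\alpha-1}$ on $(0,1]$.

(c) $g^k(1)\le\lambda$ and $g(\lambda)\le\lambda-1/L$.

Condition (b) controls how often shocks are small. Exponential and truncated normal shocks have $\alpha=1$, and gamma shocks with integer shape have $\alpha$ equal to the shape.

From now on, $c$ and $C$ denote positive constants depending only on $(s,\alpha,k,L,\lambda,T,|\mathcal P|)$, and $A\lesssim B$ means $A\le CB$.

### 4.2 A Layerwise Regret Analysis

#### Layer 1: Stability and the Upper Bound

For two models, put $u=\min\{g(0),\tilde g(0)\}$ and
$$\mathcal E(M,\tilde M)=\sup_{[0,1-u]}|f-\tilde f|+\max_p\Big(\sup_{[u,1]}|g_p-\tilde g_p|+\int|g_p-\tilde g_p|\,d\nu\Big).$$

**Theorem 2 (Stability).** Under Assumption 2 with $T\ge k+2$, all $M,\tilde M\in\mathcal M$ satisfy
$$\mathcal E(M,\tilde M)\le C\,\mathrm{TV}(\mathbb P_M,\mathbb P_{\tilde M})^{\theta^{k+5}}.$$

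**Theorem 3 (Regret without coverage).** Under Assumptions 2 and 3 with $T\ge k+2$, for every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathbf{Regret}(\widehat\pi)\le\frac{CR_{\max}}{(1-\gamma)^2}\sqrt{\log(2/\delta)}\;N^{-\frac12(1-\alpha/s)^{k+6}}.$$
On the same event, this bound also holds for $|V_{\widehat M}(\pi)-V_M(\pi)|$, simultaneously over all policies and oracle policies.

**Managerial insight.** Under model (1), a record of chronic understocking can be used to evaluate higher stock levels. The information is in the timing of the end of each stockout run and in the sales that follow. Records should therefore be kept as sequences, and not pooled across periods.

#### Layer 2: The Cost of Consecutive Stockouts

**Theorem 4 (Lower bound).** Fix $s>\alpha\ge1$, $k\ge1$, $T\ge k+2$ and $\lambda\in(0,1)$, and let $L$ be large enough. There is a two-price problem with $\gamma=0$ and $R_{\max}=1$, with data satisfying Assumption 2, in which every algorithm has
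$$\sup_{M\in\mathcal M}\mathbb E\,\mathbf{Regret}(\widehat\pi)\ge c\,N^{-\frac{s+1}{2s+2\alpha k-1}}.$$

**Corollary 1.** (a) If $s\ge\alpha k^2$ and $L$ is large enough, the best exponent of expected regret that holds across all these problems lies between
$$\frac12-\frac{\alpha(k+6)}{2s}\qquad\text{and}\qquad\frac12-\frac{\alpha(k-3)}{2s}.$$

(b) Suppose the conditions of Theorem 3 hold and $F$ and the $g_p$ are $C^\infty$ on $[0,1]$. For every $\kappa>0$, Algorithm 1 with suitably large $s$ and $L$ has expected regret $O(N^{-1/2+\kappa})$.

**Managerial insight.** A higher historical stock level is still valuable. It lowers the depth $k$ and so improves the attainable rate.

#### Layer 3: Relaxing the Condition on Small Shocks

Assumption 3(b) excludes lognormal shocks, but consistency does not need it. Fix a function $\underline f$ that is positive on $(0,1]$. Let $\mathcal M_0$ contain the models of depth at most $k$ that satisfy Assumption 1, have an $L$-Lipschitz density with $\underline f\le f\le L$ on $[0,1]$, and have all difference quotients of every $g_p$ in $[1/L,L]$.

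**Corollary 2.** Fix $\nu$ and $\pi^b$ satisfying Assumption 2 with $T\ge k+2$. Algorithm 1 with the class $\mathcal M_0$ satisfies $\sup_{M\in\mathcal M_0}\mathbb E\,\mathbf{Regret}(\widehat\pi)\to0$ as $N\to\infty$.

## 5 Conclusion

With monotone dependence and additive shocks, sales at a single stock level determine the demand process, provided that stockouts end. For smooth models, an optimal policy can then be learned at a rate close to $N^{-1/2}$, without coverage of the stock levels it uses.

We have not determined the exact exponent for every $s$, and the bounds are far apart when $s$ is much smaller than $\alpha k$. Covariates, several lags, shocks without full support and efficient computation also remain open.

## Appendix A. Organization of the Appendix

Appendices B–E prove the theorems and corollaries. Appendix F states Lemmas 2–7, and Appendix G proves all lemmas and Proposition 1.

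For two models, put $h_p=\min\{g_p,\tilde g_p\}$ and $h=h_{\bar p}$, so that $u=h(0)$. For $t\ge1$, the functions $G_t,H_t,\tilde G_t,\tilde H_t$ vanish below $u$. For a probe from $x$, define
$$a_0=x,\quad a_t=g_{p_t}(a_{t-1}),\qquad b_1=1,\quad b_t=g_{p_t}(b_{t-1}).$$
Thus $a_t$ is the lowest possible value of $D_t$, and the truncation in (1) has no effect on $G_t$ below $b_t$. A *regular probe* uses the price $\bar p$ throughout.

## Appendix B. Proof of Theorem 1

We use Titchmarsh's theorem. If $\phi,\psi\in L^1(0,\ell)$ and $\int_0^z\phi(z-v)\psi(v)\,dv=0$ for almost every $z\in(0,\ell)$, then $\phi=0$ a.e. on $(0,a)$ and $\psi=0$ a.e. on $(0,b)$ for some $a,b\ge0$ with $a+b\ge\ell$.

### Step 1: The visible range

For $z<1$, $G_t(z)$ is continuous in the starting point by (3) and bounded convergence. The support of $\mu$ contains $[g(0),\lambda]$. Lemma 1 therefore gives $\eta_T=0$ on $\operatorname{supp}\nu$, which contains $0$, and $\eta_{T-1}=0$ on $[g(0),\lambda]$.

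For $x\in\{0\}\cup[g(0),\lambda]$ we obtain $F(z-g(x))=\tilde F(z-\tilde g(x))$ for $z<\lambda$. The left side becomes positive just above $g(x)$, and $g(x)<\lambda$ by (2). Hence $g(x)=\tilde g(x)$. In particular $u=g(0)$, and $F=\tilde F$ on $[0,\lambda-u]$.

Let $y\in[\lambda,1]$ be the largest number such that $g=\tilde g$ on $[u,y]$ and $F=\tilde F$ on $[0,y-u]$.

### Step 2: Moving back in time

For any probe, $t\ge2$ and $\ell\le y$,
$$G_t=\tilde G_t\text{ on }[0,\ell)\quad\Longrightarrow\quad H_t=\tilde H_t\text{ on }[0,\ell).\tag{5}$$
Indeed, for $z<\ell$, formula (3) involves the shock law only on $[0,y-u]$. Subtracting and integrating once gives $\int_0^zF(z-v)(H_t-\tilde H_t)(v)\,dv=0$. Since $F>0$ on $(0,1]$, Titchmarsh's theorem and right continuity give (5).

Put $\ell_j=\min\{y,g^{k-j}(1)\}$ for $0\le j\le k$. Then $\ell_0\le\lambda$, and $g(\ell_{j+1})\le\ell_j$ by (2). If $p_t=\bar p$ and $H_t=\tilde H_t$ on $[0,\ell_j)$, the second identity in (3) gives $G_{t-1}=\tilde G_{t-1}$ on $[0,\ell_{j+1})$. By induction, a probe that uses $\bar p$ after period $r\ge1$ satisfies
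$$G_{r+j}=\tilde G_{r+j}\text{ on }[0,\lambda)\quad\Longrightarrow\quad G_r=\tilde G_r\text{ on }[0,\ell_j).\tag{6}$$

### Step 3: Showing that $y=1$

Apply (6) with $r=2$ and $j=k-1$, followed by (5), to the regular probes from $0$ and from $\lambda$. For both, $H_2=\tilde H_2$ on $[0,\min\{y,g(1)\})$.

Suppose $y<1$. Every $v>y$ close enough to $y$ satisfies $v<1$, $g(v)<y$ and $v-g(\lambda)\le y-u$. For the probe from $\lambda$,
$$\tilde H_2(g(v))=H_2(g(v))=F(v-g(\lambda))=\tilde F(v-\tilde g(\lambda))=\tilde H_2(\tilde g(v)).$$
The function $\tilde H_2$ is nondecreasing, and strictly increasing near $\tilde g(v)$. So $g(v)=\tilde g(v)$. The probe from $0$ now gives
$$F(v-u)=H_2(g(v))=\tilde H_2(\tilde g(v))=\tilde F(v-u).$$
This contradicts the maximality of $y$.

### Step 4: The other prices

Now $\ell_k=1$. Apply (6) with $r=1$ and $j=k$ to the prices $(p,\bar p,\bar p,\dots)$ and a start $x\in\operatorname{supp}\nu$. This gives $F(\cdot-g_p(x))=\tilde F(\cdot-\tilde g_p(x))$ on $[0,1)$, so $g_p(x)=\tilde g_p(x)$.

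Next apply (6) with $r=2$ and $j=k$, followed by (5), to the prices $(\bar p,p,\bar p,\dots)$ and the start $0$. The law of $D_1$ is the same in both models and has support $[u,1]$. We find that $g_p(D_1)$ and $\tilde g_p(D_1)$ have the same law. Comparing quantiles gives $g_p=\tilde g_p$ on $[u,1]$. ∎

## Appendix C. Proof of Theorem 2

Let $\eta>0$ be an upper bound on $\mathrm{TV}(\mathbb P_M,\mathbb P_{\tilde M})$. Since $\mathcal E\lesssim1$, we may assume that $\eta$ is below a small constant. Put $e_j=\eta^{\theta^{j+3}}$, so that $e_{j+1}=e_j^\theta\ge e_j$. Let $\mathsf A(y,e)$ be the statement
$$|g-\tilde g|\lesssim e\ \text{ on }[u,y]\qquad\text{and}\qquad|F-\tilde F|\lesssim e\ \text{ on }[0,y-u].$$
Every induction below has a bounded number of steps, so the implied constants remain admissible.

### Step 1: The visible range

Put $w=\eta^{\theta^2/s}$. Since $\theta^2(1+2\alpha/s)\le1$, we have $\eta w^{-\alpha-1}\le\eta^{\theta^2}$. By Lemma 1 and Assumption 2(b), some $x_0\in[0,w]$ has $\eta_T(x_0)\lesssim\eta/w\le\eta^{\theta^2}$. Lemma 5 with $\ell=\lambda$ gives the first bound below, and the second follows from it:
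$$|g(x_0)-\tilde g(x_0)|\lesssim e_0,\qquad\max\{g(x_0),\tilde g(x_0)\}-u\lesssim w+e_0\lesssim e_0^{1/s}.\tag{7}$$
Since $\tilde F$ is Lipschitz, $|F-\tilde F|\lesssim e_0$ on $[0,\lambda-g(x_0))$. By (7) and Lemma 3, this bound extends to $[0,\lambda-u]$.

Assumptions 2(b) and 3(b) imply that $\mu$ has density at least $c(x-g(0))^\alpha$ at $x\in(g(0),\lambda)$. To see this, keep only the starting points below $(x-g(0))/(2L)$. Thus, on any interval of length $e_0^{1/s}\ge w$ inside $[g(0)+w,\lambda)$, the average of $\eta_{T-1}$ is $\lesssim\eta^{\theta^2}$.

Lemma 5 gives $|g(x)-\tilde g(x)|\lesssim\eta_{T-1}(x)^\theta$ for $x\le\lambda$. By Jensen's inequality, the average of $|g-\tilde g|$ on each such interval is $\lesssim e_0$. Lemma 3 and (7) now yield $\mathsf A(\lambda,e_0)$.

The same density bound provides $x_1\in[\lambda-\frac1{2L},\lambda)$ with $\eta_{T-1}(x_1)\lesssim\eta$. Assumption 3(c) forces $\lambda\ge1/L$, so with $c_1=1/(2L^2)$,
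$$g(x_1),\ \tilde g(x_1)\in[u+c_1,\ \lambda-1/L].\tag{8}$$

### Step 2: The hidden range at the regular price

Let $m$ be the least integer with $h^m(1)\le\lambda$. Then $1\le m\le k$. Put $\ell_j=h^{m-j}(1)$, so that
$$\ell_0\le\lambda<\ell_1<\dots<\ell_m=1,\qquad h(\ell_{j+1})=\ell_j.$$
We prove two statements by induction on $j=0,\dots,m$.

- $\mathsf A_j$: the statement $\mathsf A(\max\{\lambda,\ell_j\},e_j)$ holds.
- $\mathsf B_j$: for the regular probes from $x_0$ and $x_1$, $|G_t-\tilde G_t|\lesssim e_j$ on $[0,\ell_j)$ for $1\le t\le m+1-j$.

Step 1 gives both for $j=0$, because $m+1\le T-1$. Assume them for some $j<m$.

*Removing the last shock.* Let $2\le t\le m+1-j$. Then $\ell_j\le h^{t-1}(1)\le\min\{b_t,\tilde b_t\}$, and likewise $\ell_{j+1}\le\min\{b_{t-1},\tilde b_{t-1}\}$. Both $a_{t-1}$ and $\tilde a_{t-1}$ are at most $\lambda-1/L<\ell_{j+1}-1/L$. Hence $\min\{a_t,\tilde a_t\}\le\ell_j-L^{-2}$. Lemma 6 gives, for both probes,
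$$|H_t-\tilde H_t|\lesssim e_{j+1}\quad\text{on }[0,h(\ell_{j+1})).\tag{9}$$

*Separating $g$ from $F$.* Suppose $\mathsf A(y,e_{j+1})$ holds for some $y\in[\lambda,\ell_{j+1})$, as it does for $y=\max\{\lambda,\ell_j\}$. Put $y'=\min\{y+c_1,\ell_{j+1}\}$ and take $v\in[y,y')$.

For the probe from $x_1$, the numbers $v-g(x_1)$ and $v-\tilde g(x_1)$ are at most $y-u$ by (8), and they differ by $\lesssim e_0$. Hence $|G_1(v)-\tilde G_1(v)|\lesssim e_{j+1}$. By (8), (9) with $t=2$, and Lemma 7(b) with $w=1/L$,
$$|g(v)-\tilde g(v)|\lesssim e_{j+1}.$$
For the probe from $x_0$, Lemma 7(a) then gives
$$|F(v-g(x_0))-\tilde F(v-\tilde g(x_0))|\lesssim e_{j+1}.$$
By (7), $|F-\tilde F|\lesssim e_{j+1}$ on $[0,y'-g(x_0))$, and Lemma 3 extends this to $[0,y'-u]$. So $\mathsf A(y',e_{j+1})$ holds, with no loss in the exponent. At most $\lceil1/c_1\rceil$ repetitions give $\mathsf A_{j+1}$.

*Moving back one period.* Lemma 7(a), (9) and $\mathsf A_{j+1}$ give $\mathsf B_{j+1}$ on $[u,\ell_{j+1})$. Below $u$ both distribution functions vanish. This completes the induction.

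In particular $\mathsf A(1,e_m)$ holds, and Lemma 3 gives $|f-\tilde f|\lesssim e_{m+1}$ on $[0,1-u]$.

### Step 3: The other prices

Fix $p$. We use two kinds of probe, in which $p$ is charged in period $r$ and $\bar p$ in all other periods. The first has $r=1$ and any start $x\in[0,\lambda]$. The second has $r=2$ and start $x=x_0$.

Put $y_r=\min\{b_r,\tilde b_r\}$ and $y_t=h^{t-r}(y_r)$ for $r\le t\le r+m$. Then $y_t\le\min\{b_t,\tilde b_t\}$ and $y_{r+m-j}\le\ell_j$. Moreover,
$$\min\{a_t,\tilde a_t\}\le y_t-c.\tag{10}$$
For $t=r$, this holds because $\min\{a_r,\tilde a_r\}\le h_p(\lambda)\le h_p(1)-(1-\lambda)/L$ and $h_p(1)\le y_r$. It carries over to later $t$ because $h$ has slope at least $1/L$, while $g$ and $\tilde g$ are within $Ce_m$ of $h$ on $[u,1]$.

Put $e'_j=\max\{e_0,\eta_T(x)\}^{\theta^j}\ge e_j$. We claim that
$$|G_{r+m-j}-\tilde G_{r+m-j}|\lesssim e_j'\quad\text{on }[0,y_{r+m-j}),\qquad 0\le j\le m.\tag{11}$$
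For $j=0$ this follows from the definition of $\eta_T$, since $r+m\le T$. To pass from $j$ to $j+1$, apply Lemma 6 using (10) and $\mathsf A_j$, and then Lemma 7(a) using $\mathsf A_{j+1}$.

For $r=1$, (11) with $j=m$ and Lemma 5 with $\ell=1$ give $|g_p(x)-\tilde g_p(x)|\lesssim e'_{m+1}$. Jensen's inequality and Lemma 1 yield $\int|g_p-\tilde g_p|\,d\nu\lesssim e_{m+1}$.

For $r=2$ we have $e_j'\lesssim e_j$. One more use of Lemma 6 gives $|H_2-\tilde H_2|\lesssim e_{m+1}$ on $[0,h_p(1))$. By $\mathsf B_m$, $|G_1-\tilde G_1|\lesssim e_m$ on $[0,1)$. Apply Lemma 7(b) with $w=e_{m+1}^{1/s}$. Since $e_{m+1}w^{1-\alpha}=we_{m+2}$ and $e_{m+2}$ is small,
$$|g_p-\tilde g_p|\lesssim e_{m+2}\quad\text{on }[\max\{g(x_0),\tilde g(x_0)\}+w,\ 1).$$
Lemma 3 and (7) extend this to $[u,1]$. Thus $\mathcal E(M,\tilde M)\lesssim e_{m+2}\le\eta^{\theta^{k+5}}$. ∎

## Appendix D. Proofs of Theorem 3 and the Corollaries

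**Theorem 3.** The density $f$ has bounded variation on $(-\infty,1]$. The total variation distance between the two transition laws from $(x,p)$ is therefore at most
$$\int_0^1|f(z-g_p(x))-\tilde f(z-\tilde g_p(x))|\,dz\lesssim|g_p(x)-\tilde g_p(x)|+\sup_{[0,1-u]}|f-\tilde f|.$$
Run any policy or oracle policy in both models, coupling the demands maximally until they first differ. Since $D_0\sim\nu$ and later demands lie in $[u,1]$, they separate by period $t$ with probability $\lesssim t\,\mathcal E(M,\tilde M)$. Hence
$$|V_M(\pi)-V_{\tilde M}(\pi)|\lesssim\frac{R_{\max}}{(1-\gamma)^2}\mathcal E(M,\tilde M),\qquad\mathrm{TV}(\mathbb P_M,\mathbb P_{\tilde M})\lesssim\mathcal E(M,\tilde M).\tag{12}$$
Since $1-1/s\ge\theta$, Lemma 2 gives $\mathrm{TV}(\mathbb P_M,\mathbb P_{\widehat M})\lesssim\sqrt{\log(2/\delta)}\,N^{-\theta/2}$. Theorem 2 and (12) give the uniform bound on values. The regret is at most twice that bound plus $R_{\max}/N$. ∎

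**Corollary 1.** Integrating over $\delta$ bounds the expected regret at the rate of Theorem 3. Bernoulli's inequality gives $\theta^{k+6}\ge1-\alpha(k+6)/s$. This proves the left endpoint in (a), and also (b). The right endpoint follows from Theorem 4 and, for $s\ge\alpha k^2$,
$$\frac12-\frac{s+1}{2s+2\alpha k-1}=\frac{\alpha k-3/2}{2s+2\alpha k-1}\ge\frac{\alpha(k-3)}{2s}.\qquad∎$$

**Corollary 2.** By the Arzelà–Ascoli theorem, $\mathcal M_0$ is compact under uniform convergence of $f$ and the $g_p$. The proof of (12) applies to $\mathcal M_0$. So $\mathrm{TV}(\mathbb P_M,\mathbb P_{\tilde M})$ and $\sup_\pi|V_M(\pi)-V_{\tilde M}(\pi)|$ are continuous functions of $(M,\tilde M)$. By Theorem 1, the second vanishes wherever the first does. By compactness, it is uniformly small when the first is small. Lemma 2 completes the proof. ∎

## Appendix E. Proof of Theorem 4

### Step 1: Two models

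Let $\rho=\min\{\lambda,(1-\lambda)/7\}$. Choose $u\in[0,\lambda)$ so that $g(d)=u+\rho d$ satisfies $g^k(1)=\lambda$. The second price $\underline p$ has $g_{\underline p}=g+\rho$. Goods are perishable, so $Y_t=O_t$. The data have $D_0=0$, $Y_t\equiv\lambda$ and independent uniformly random prices.

Put $n=\alpha k$, and fix $\psi\in C_c^\infty(-1,1)$ with $\psi^{(n-1)}(0)=1$. For small $w\le\rho$, define on $[0,1]$
$$F_0(v)=v^\alpha,\qquad F_\pm(v)=F_0(v)\pm w^s\psi^{(n)}\Big(\frac{v-3\rho}{w}\Big).$$
For small $w$ we have $f_0/2\le f_\pm\le2f_0$, so both models lie in $\mathcal M$ when $L$ is large. Write $\mathbb P_0$ and $\mathbb P_\pm$ for the corresponding laws of one trajectory.

A shock $\varepsilon_t\ge\rho$ gives $D_t\ge g(1)$, so periods $t,\dots,t+k-1$ all sell out. A shock $\varepsilon_t\le4\rho$ gives $D_t\le u+6\rho<1$.

### Step 2: The sales laws are close

Condition on the prices. By telescoping, $\mathbb P_\pm-\mathbb P_0=\sum_{t=1}^T\Sigma_t$, where $\Sigma_t$ is the image of the signed measure
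$$(dF_\pm)^{\otimes(t-1)}\otimes d(F_\pm-F_0)\otimes(dF_0)^{\otimes(T-t)}$$
under the map from shocks to sales. The middle factor has total mass zero and is supported in $(2\rho,4\rho)$. Hence $\Sigma_t=0$ if $t+k>T$.

Otherwise, fix the first $t-1$ shocks. Then $D_t$ has a signed density $\pm w^{s-1}\psi^{(n+1)}((z-z_0)/w)$ for some $z_0$. Convolution with $\alpha v^{\alpha-1}$ is $\alpha!$ times $\alpha$-fold integration. So for $i\ge\alpha+1$, one transition under $F_0$ at price $p$ maps a signed density $A\psi^{(i)}((z-z_0)/\tau)$ to
$$\alpha!\,A\rho^{-1}(\rho\tau)^\alpha\,\psi^{(i-\alpha)}\Big(\frac{z-g_p(z_0)}{\rho\tau}\Big).$$
This density has total mass zero, so no atom appears at $1$.

Let $\Gamma(\varepsilon)$ be the value of $D_{t+k}$ when $\varepsilon_t=\varepsilon\le4\rho$ and the later shocks vanish. It is affine with slope $\rho^k$. After $k$ transitions, $D_{t+k}$ has a signed density bounded by $Cw^{s-1+n}$ and supported in $I=\Gamma((3\rho-w,3\rho+w))$, an interval of length at most $2w$.

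Under $F_0$, consider the event that $\varepsilon_t\in[\rho,3\rho/2]$ and the next $k-1$ shocks are at most $\rho^{k+1}/(4k)$. It has probability at least $c$ and produces the same $k$ stockouts. It also leaves $g_{P_{t+k}}(D_{t+k-1})$ at least $\rho^{k+1}/4$ below $I$. So under $F_0$, the density of $D_{t+k}$ jointly with these stockouts is at least $c$ on $I$.

Sales from period $t+k$ on depend only on $D_{t+k}$ and later shocks. The first $t-1$ shocks have likelihood ratio at most $2^T$. Therefore $|\Sigma_t|\le Cw^{s-1+n}\,\mathbb P_0$ as measures, and $|\Sigma_t|$ has total mass at most $Cw^{s+n}$. Summing over $t$ and multiplying these two bounds gives
$$\chi^2(\mathbb P_\pm,\mathbb P_0)\le Cw^{2s+2n-1}.$$
Take $w=cN^{-1/(2s+2n-1)}$ with $c$ small. Tensorization of $\chi^2$ then gives $\mathrm{TV}(\mathbb P_+^{\otimes N},\mathbb P_-^{\otimes N})\le1/2$.

### Step 3: The optimal prices differ

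Let $\gamma=0$ and $R_t=P_tZ_t$, and limit orders to $\bar y=u+3\rho$. This exceeds $g(1)\ge\lambda$, so the behavior policy is feasible. Stocking $\bar y$ is optimal at either price, and gives expected sales
$$S_p(F)=g_p(0)+\int_0^{\bar y-g_p(0)}(1-F(v))\,dv.$$
The upper limit is $3\rho$ for $\bar p$ and $2\rho$ for $\underline p$. Hence
$$S_{\bar p}(F_\pm)=S_{\bar p}(F_0)\mp w^{s+1},\qquad S_{\underline p}(F_\pm)=S_{\underline p}(F_0).$$
Give the prices the numerical values $\bar p=1$ and $\underline p=S_{\bar p}(F_0)/S_{\underline p}(F_0)<1$. The two models then have opposite optimal prices, and the wrong price loses at least $w^{s+1}$. By Step 2, the two error probabilities of any algorithm sum to at least $1/2$. One of the models therefore has expected regret at least $w^{s+1}/4$. ∎

## Appendix F. Key Lemmas

**Lemma 2 (Likelihood).** If $M\in\mathcal M$, then with probability at least $1-\delta$,
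$$\mathrm{TV}(\mathbb P_M,\mathbb P_{\widehat M})^2\lesssim N^{-(1-1/s)}+N^{-1}\log(2/\delta).$$
The same holds for $\mathcal M_0$ with $s=2$.

In Lemmas 3–7, the models belong to $\mathcal M$, $t\le T$ and $e\in(0,1]$. Constants in the conclusions may depend on constants in the hypotheses.

**Lemma 3 (Interpolation and extension).** Let $\phi$ be $C^s$ on an interval $J$, with $|\phi^{(s)}|\lesssim1$. Suppose the average of $|\phi|$ on an interval $J'\subset J$ of length $e^{1/s}$ is $\lesssim e$. Then $|\phi^{(i)}|\lesssim e^{1-i/s}$ for $0\le i<s$, at all points of $J$ within $Ce^{1/s}$ of $J'$.

**Lemma 4 (Regularity of probes).** The functions $G_t$ for $t\ge1$ and $H_t$ for $t\ge2$, of a probe from $x\le\lambda$, vanish on $(-\infty,a_t]$ and have $C^s$ norms $\lesssim1$ on $[a_t,b_t)$. For each constant $c>0$, $H_t(a_t+c)\gtrsim1$.

**Lemma 5 (Locating an edge).** Let $a,\tilde a\in[0,1]$ and $\min\{a,\tilde a\}+c\le\ell\le1$. If $|F(z-a)-\tilde F(z-\tilde a)|\lesssim e$ for all $z<\ell$, then $|a-\tilde a|\lesssim e^\theta$.

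**Lemma 6 (Deconvolution).** For a probe from $x\le\lambda$, let $t\ge2$ and $\min\{a_t,\tilde a_t\}+c\le\ell\le\min\{b_t,\tilde b_t\}$. Suppose $|G_t-\tilde G_t|\lesssim e$ on $[0,\ell)$ and $|F-\tilde F|\lesssim e$ on $[0,\ell-u]$. Then $|H_t-\tilde H_t|\lesssim e^\theta$ on $[0,\ell)$.

**Lemma 7 (Inverting the carry-over).** For a probe from $x\le\lambda$, let $t\ge2$, $p=p_t$ and $y\le\min\{b_{t-1},\tilde b_{t-1}\}$. Suppose $|H_t-\tilde H_t|\lesssim e$ on $[0,h_p(y))$. For $v\in[0,y)$, put $\zeta=|g_p(v)-\tilde g_p(v)|$.

(a) $|G_{t-1}(v)-\tilde G_{t-1}(v)|\lesssim e+\zeta$.

(b) If $t=2$, $|G_1(v)-\tilde G_1(v)|\lesssim e$, and $v\ge\max\{a_1,\tilde a_1\}+w$ with $w>0$, then $\min\{\zeta,w\}\lesssim ew^{1-\alpha}$.

## Appendix G. Proof of Propositions and Lemmas

**Proposition 1.** In (a), the law of $\min\{g_p+\varepsilon_t,\lambda\}$ depends on $F$ only through its values on $[0,\lambda]$. In (b), demand that enters $[d,1]$ never leaves it, so all later sales equal $\lambda$. In (c), $\varphi(D_t)$ is a controlled Markov chain and $\min\{\varphi(D_t),\lambda\}=\min\{D_t,\lambda\}$. ∎

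**Lemma 1.** Fix prices $p_1,\dots,p_T$. Define a policy $\pi'$ by conditioning the action law of $\pi^b$ in each period on $P_t=p_t$, and also on $Y_t\ge\lambda$ when $p_t=\bar p$. The density of the trajectory law under $\pi'$ with respect to that under $\pi^b$ is at most $L^T$, and it is the same function in both models. So passing to $\pi'$ multiplies the total variation distance by at most $L^T$.

Under $\pi'$, demand follows the fixed prices, and $\min\{D_t,\lambda\}$ is observed whenever $p_t=\bar p$. For two joint laws $\sigma(dx)Q(x,\cdot)$ and $\tilde\sigma(dx)\tilde Q(x,\cdot)$, the triangle inequality bounds $\int\mathrm{TV}(Q(x,\cdot),\tilde Q(x,\cdot))\,d\sigma$ by twice their total variation distance. Apply this to $(D_0,\min\{D_t,\lambda\})$, and, with $p_1=\bar p$, to $(\min\{D_1,\lambda\},\min\{D_t,\lambda\})$. Use the Markov property in the second case, and sum over $t$ and the price sequences. ∎

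**Lemma 2.** We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner 1996, Theorem 2.7.1). A ball of Hölder smoothness $\beta$ on $[0,1]$ has a uniform $\xi$-net of log-cardinality $O(\xi^{-1/\beta})$. Thus the class has a uniform $\xi$-net $\mathcal N$ for $(f,(g_p)_p)$ with $\log|\mathcal N|\lesssim\xi^{-1/(s-1)}$.

For $M^\circ\in\mathcal N$, define
$$\bar q(z\mid x,p)=q_{M^\circ}(z\mid x,p)+(1+L)\xi+L\,\mathbb I[\,|z-g_p^\circ(x)|\le\xi,\ z<1\,].$$
This dominates the transition density of every model within $\xi$ of $M^\circ$, and has mass at most $1+C\xi$. Let $\bar{\mathcal L}$ be (4) computed with $\bar q$.

Each $\mathcal L_M$ is the density of $\mathbb P_M$ with respect to one common measure. That measure is built from $\nu$, $\pi^b$ and, for each $Z_t$, Lebesgue measure on $[0,Y_t)$ plus a unit mass at $Y_t$. With respect to it, $\int\bar{\mathcal L}\le(1+C\xi)^T$. Put $\mathsf d^2=\int(\bar{\mathcal L}^{1/2}-\mathcal L_M^{1/2})^2$. Then
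$$\mathbb E_M(\bar{\mathcal L}/\mathcal L_M)^{1/2}=\tfrac12\Big(1+\int\bar{\mathcal L}-\mathsf d^2\Big)\le\exp(C\xi-\mathsf d^2/2).$$

By Markov's inequality and a union bound, the following holds with probability at least $1-\delta$. For every net point, the product of $(\bar{\mathcal L}/\mathcal L_M)^{1/2}$ over the $N$ trajectories is at most $\delta^{-1}|\mathcal N|\exp(CN\xi-N\mathsf d^2/2)$. For the net point covering $\widehat M$, this product is at least $\exp(-1/2)$. For that point, therefore,
$$\mathsf d^2\lesssim\xi+N^{-1}\log(2|\mathcal N|/\delta).$$
Finally, $\int|\mathcal L_{\widehat M}-\mathcal L_M|\le\int(\bar{\mathcal L}-\mathcal L_{\widehat M})+\int|\bar{\mathcal L}-\mathcal L_M|\lesssim\xi+\mathsf d$. Take $\xi=N^{-(1-1/s)}$. ∎

**Lemma 3.** Put $w=e^{1/s}$, and let $Q$ be the Taylor polynomial of $\phi$ of degree $s-1$ at a point of $J'$. Within $Cw$ of $J'$ we have $|(\phi-Q)^{(i)}|\lesssim w^{s-i}$. So the average of $|Q|$ on $J'$ is $\lesssim e$. Rescale $J'$ to unit length. Equivalence of norms on polynomials of degree below $s$ gives $|Q^{(i)}|\lesssim ew^{-i}$ on the same neighborhood. ∎

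**Lemma 4.** We have $G_1=F(\cdot-a_1)$ below $1$. For $t\ge2$ and $z\in[a_t,b_t)$,
$$H_t(z)=G_{t-1}(g_{p_t}^{-1}(z)),\qquad G_t(z)=\int_0^{z-a_t}f(v)H_t(z-v)\,dv.$$
The inverse $g_{p_t}^{-1}$ has bounded $C^s$ norm. Differentiating the integral $s$ times uses at most $s-1$ derivatives of $f$ and $s$ derivatives of $H_t$. The first claim follows by induction.

If all shocks before period $t$ are at most $v\le1$, then $g_{p_t}(D_{t-1})\le a_t+Cv$. This event has probability at least $(v^\alpha/(\alpha L))^{t-1}$, which proves the second claim. ∎

**Lemma 5.** We may assume that $e$ is small and, by symmetry, that $a\le\tilde a$. Letting $z\uparrow\min\{\tilde a,\ell\}$ gives $F(\min\{\tilde a,\ell\}-a)\lesssim e$. So $\tilde a-a\lesssim e^{1/\alpha}$ and $\tilde a\le\ell-c/2$.

Apply Lemma 3 with $i=\alpha-1$ to $F(z-a)-\tilde F(z-\tilde a)$ on $[\tilde a,\ell)$. Assumption 3(b) gives $\tilde F^{(\alpha-1)}(0)=0$, so evaluating at $z=\tilde a$ yields $|F^{(\alpha-1)}(\tilde a-a)|\lesssim e^\theta$. It also gives $F^{(\alpha-1)}(0)=0$ and $F^{(\alpha)}(0)\ge1/L$. Hence $F^{(\alpha-1)}(v)\ge v/(2L)$ for $v\le L^{-2}$, and the claim follows. ∎

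**Lemma 6.** We may assume that $e$ is small. Put $\phi=H_t-\tilde H_t$, and let $\Phi$ be its $\alpha$-fold integral from $0$. By (3), for $z<\ell$,
$$\int_0^zf(z-v)\phi(v)\,dv=G_t(z)-\tilde G_t(z)-\int(F-\tilde F)(z-v)\,d\tilde H_t(v)=O(e).$$
Integrating by parts $\alpha$ times shows that the left side equals
$$F^{(\alpha)}(0)\Phi(z)+\int_0^zF^{(\alpha+1)}(z-v)\Phi(v)\,dv.$$
Since $F^{(\alpha)}(0)\ge1/L$, Gronwall's inequality gives $|\Phi|\lesssim e$ on $[0,\ell)$.

By symmetry, assume $a_t\le\tilde a_t$, so that $a_t\le\ell-c$. If $\tilde a_t>\ell-c/3$, then $\phi=H_t\ge0$ up to $\ell-c/3$, and Lemma 4 gives $\phi\gtrsim1$ on $[\ell-2c/3,\ell-c/3]$. This would force $\Phi(\ell-c/3)\gtrsim1$, which is impossible for small $e$.

So $[\tilde a_t,\ell)$ has length at least $c/3$. On it $\Phi^{(s)}$ is bounded by Lemma 4, and Lemma 3 gives $|\phi|=|\Phi^{(\alpha)}|\lesssim e^\theta$. On $[0,\tilde a_t]$ we have $0\le\phi=H_t\le\phi(\tilde a_t)$. ∎

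**Lemma 7.** By symmetry, assume $g_p(v)\le\tilde g_p(v)$. Put $z=g_p(v)=h_p(v)<h_p(y)$. The bounds on the slope of $\tilde g_p$ give
$$\tilde G_{t-1}(v-L\zeta)\le\tilde H_t(z)\le\tilde G_{t-1}(v-\zeta/L).$$
Also $\tilde H_t(z)=H_t(z)+O(e)=G_{t-1}(v)+O(e)$. Part (a) follows because $\tilde G_{t-1}$ is Lipschitz below $y$, by Lemma 4.

In (b), the upper inequality gives $\tilde G_1(v)-\tilde G_1(v-\zeta/L)\lesssim e$. The density of $\tilde G_1$ on $[v-w/2,v]$ is at least $(w/2)^{\alpha-1}/L$. Hence $\min\{\zeta,w\}\,w^{\alpha-1}\lesssim e$. ∎
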